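# Steering Instead of Gridding: The Data Needed to Certify a Safeguard on a Regular Safe-Set Boundary

Claude

*Autonomous unpublished manuscript*

## Abstract

Safeguards that protect a reinforcement learning (RL) agent through a learned model are usually certified on a grid of transition samples. This paper studies how many samples are needed if the safeguard may give up only a margin $\varepsilon$ of the model's maximal safe set. We work in continuous time, with Hölder model error, on a boundary patch where optimal braking is smooth and nondegenerate. The theory provides (i) a dataset of short lanes onto which the safeguard steers, whose size is governed by a controllability Gramian; (ii) a lower bound for each such system; (iii) a proof that pointwise certification of a safety index with bounded curvature costs a full boundary grid. When the controllability ranks are constant on the patch, (i) and (ii) match up to logarithms. They match among fixed designs at every noise level, and among all adaptive randomized designs when the noise variance is at least $\varepsilon$. For a point mass with $n$ states, ball-shaped control limits, Lipschitz error and exact samples, the optimal fixed design has size $\varepsilon^{-(7n-6)/10}$ up to logarithms, against $\varepsilon^{-(n-1)}$ for the grid.

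## 1. Introduction

An RL agent can be kept inside a hard state constraint by a safeguard that overrides it near the boundary of an invariant set (Liu and Tomizuka, 2014; Ames et al., 2017; Fisac et al., 2019). If the model behind the safeguard is learned, the guarantee must come from samples of the real system. Zhao, He and Liu (2023) place one sample at each node of a state-space grid, fit a Gaussian process (GP), and check a safety index against a uniform error bound. They argue that the grid is necessary and identify its cost as a limitation. They also observe a trade-off between dataset size and conservatism, and note that their guarantee is lost for deep models.

These observations lead to one question: *given a model that is not trusted, what is the smallest dataset that certifies a nearly least restrictive safeguard?* The lower bounds we know of concern worst-case instances or fixed control laws (Appendix A). They do not account for a safeguard's ability to steer toward the places where data were taken.

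The main contribution of this paper is an answer for boundary patches on which optimal braking is smooth and nondegenerate. The mechanism is that a small deviation from optimal braking moves the state to first order but costs safety margin only to second order. The safeguard can therefore pass from a coarse grid onto successively sparser and more accurately tested lanes. We show that a controllability Gramian bounds the possible saving from both sides. Under a constant rank condition the bounds give the same exponent, for every Hölder order $s\ge1$ of the model error.

The table gives the exponent of $1/\varepsilon$ for Lipschitz error, $n$ states and fixed confidence.

| | Exact samples, fixed design | Constant noise, any design |
|---|---|---|
| Pointwise certificate (lower bound) | $n-1$ | $n+1$ |
| Optimum without steering | $n-1$ | $n$ |
| Optimum on the patches of Proposition 5 (fully actuated, degree two, ball limits) | $(7n-6)/10$ | $(7n+4)/10$ |

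For twelve states and noisy samples, the exponent falls from at least $13$ to $8.8$. The certificate uses no GP error bound, so it applies to any smooth model with a regular patch, however that model was fitted. We count only the samples used for certification.

## 2. Problem Background

### 2.1 Notations

**Dynamics.** Let
$$\dot x=f(x,u)=\hat f(x,u)+\Delta(x,u),\qquad x\in\mathbb R^n,\quad u\in\mathcal U,$$
with $n\ge3$ and $\mathcal U$ compact. The model $\hat f$ is known and smooth, meaning $C^l$ for a fixed $l$ that is large in terms of $n$ and $s$. Its trajectories from bounded sets stay bounded on bounded time intervals.

The error $\Delta$ takes values in a known subspace $\mathcal V$, such as the accelerations or all of $\mathbb R^n$. It satisfies $\|\Delta\|_{C^s}\le L$ for known $s\ge1$ and $L>0$. That is, its derivatives of order less than $s$ are bounded by $L$, and those of order $\lceil s\rceil-1$ are Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$. The case $s=1$ is Lipschitz error. Denote the set of such $f$ by $\mathcal F$.

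A *sample* at a chosen $(x,u)$ returns $f(x,u)$ plus independent $\mathcal N(0,\sigma^2\mathrm{Id})$ noise, with known $\sigma\ge0$.

**Safety Specification.** The safe set is $\mathcal X_S=\{\phi_0\le0\}$, with $\phi_0$ continuous. From a set $\mathcal X_T\subset\mathcal X_S$, a known fallback controller keeps every $f\in\mathcal F$ safe. In collision avoidance, $\mathcal X_T$ consists of safe states that are no longer approaching the obstacle.

**Constants.** Throughout, $0<\delta\le1/4$ and $\varepsilon$ is sufficiently small. The threshold for $\varepsilon$ and the constants $c,C>0$ may depend on the system, including $n$, $s$ and $L$, but not on $\varepsilon,\sigma,\delta$. We write $\asymp$ for equality up to such constants and $\mathbb B$ for the Euclidean unit ball.

### 2.2 Preliminary

**Safety Index.** The best clearance that the model can maintain from $x$ is
$$H(x)=\inf_{T>0}\ \sup_{u(\cdot)}\ \min_{0\le t\le T}\ -\phi_0(\hat x(t)),$$
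where $\hat x$ follows $\hat f$ from $x$. Thus $-H$ is the least restrictive safety index of the model, and $H\ge0$ implies $\phi_0\le0$. Put $q=n-2$ and $Z=[-1,1]^q$.

**Assumption 1 (Regular Patch).** There is a smooth chart $\Phi(x)=a=(h,p,z)$ onto a neighborhood of $\{0\}\times[0,1]\times Z$, and a smooth feedback $\kappa(a,\theta)\in\mathcal U$ for $\theta$ in a closed ball around $0\in\mathbb R^m$ ($m=0$ is allowed). The field $G(a,\theta)=D\Phi(x)\hat f(x,\kappa(a,\theta))$ satisfies
$$G(a,0)=(0,1,0),\qquad \partial_\theta G^h(a,0)=0. \tag{1}$$
Moreover $h=H$ where $p\le1$, and states with $h\ge0$ and $p\ge1$ lie in $\mathcal X_T$.

Here $\kappa(\cdot,0)$ is optimal braking, $p$ is the progress of the maneuver, $z$ labels the maneuvers, and $\theta$ is a steering input. The first identity in (1) says that $\Phi$ is a flow box. The second is first-order optimality. The lower bounds also need a second-order condition.

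**Assumption 2 (Strict Optimality).** Let $\ell(a,u)=-\nabla h(x)\cdot\hat f(x,u)$. On a neighborhood $O$ of $\{0\}\times[0,\frac12]\times Z$, the gradient $\nabla h$ is not orthogonal to $\mathcal V$, and for every $u\in\mathcal U$ there is a $\theta$ with
$$|\theta|^2+|D\Phi(x)\hat f(x,u)-G(a,\theta)|\le C\,\ell(a,u).$$

So steering costs margin quadratically, and every other deviation costs it linearly. The condition is imposed only on the first half of the patch because it degenerates when braking ends. Section 5 verifies both assumptions for a class of degree two systems.

### 2.3 Problem Formulation

The agent acts freely while $H>\varepsilon$. When it reaches the entry set $\mathcal X_\varepsilon=\{\varepsilon\}\times[0,1]\times Z$, a recovery policy takes over. The policy is *valid* for $f$ if it brings every state of $\mathcal X_\varepsilon$ to $\mathcal X_T$ without leaving $\mathcal X_S$.

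**Definition (Certifier).** An $(\varepsilon,\delta)$-certifier takes samples and then either rejects, or accepts and outputs a recovery policy. It must satisfy two conditions.

- *Soundness.* For every $f\in\mathcal F$, it accepts with an invalid policy with probability at most $\delta$.
- *Completeness.* If $f=\hat f$, it accepts with probability at least $1-\delta$.

Its cost $N$ is the expected number of samples when $f=\hat f$. It has a *fixed design* if the sample locations are deterministic and chosen in advance.

Validity is all that a safeguard needs. Suppose that $H$ is continuous, that $H\ge\varepsilon$ initially, and that finitely many entry sets cover the reachable part of $\{H=\varepsilon\}\setminus\mathcal X_T$. Let the fallback return control when $H\ge2\varepsilon$. Valid policies on these patches then keep every agent safe for all time. Costs and failure probabilities add over patches, so we treat one patch.

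## 3. Offline Dataset Synthesis

We first quantify the cost of the usual pointwise approach. We then define the quantity that replaces the grid size and state upper and lower bounds in terms of it. All proofs are in Appendix C.

### 3.1 Pointwise Certificates Need the Grid

On acceptance, a *pointwise certifier* outputs a function $\chi(p,z)$ with $0\le\chi\le\varepsilon$ and with second derivatives bounded independently of $\varepsilon$. It asserts that the safety index $\phi=\chi-h$ satisfies $\min_u\nabla\phi\cdot f(x,u)\le0$ wherever $\phi=0$ on the patch. Soundness now refers to this assertion, and completeness is unchanged.

**Proposition 1 (Cost of Pointwise Certificates).** Under Assumptions 1 and 2, every pointwise certifier, even an adaptive randomized one, has
$$N\ge c\,\varepsilon^{-(n-1)/s}\,(1+\sigma^2/\varepsilon^2).$$

This confirms a quantitative version of the necessity argument of Zhao, He and Liu (2023). The next results show that the necessity can be an artifact of the form of the certificate.

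### 3.2 From Grid Cells to Steering Ellipsoids

Let $B(p,z)=\partial_\theta G^z((0,p,z),0)\in\mathbb R^{q\times m}$. For a dyadic interval $I\subset[0,1]$ of length $\tau$, define
$$W_I(z)=\int_I BB^\top\,dp,\qquad r=(\varepsilon/\tau)^{1/s},$$
$$M_I(z)=r^2\,\mathrm{Id}+\varepsilon W_I(z),\qquad K_I(z)=M_I(z)^{1/2}\mathbb B.$$

Over a time $\tau$, the safeguard can afford a model error of $\varepsilon/\tau$, so it may stay at distance $r$ from the data. It can also spend steering energy $\varepsilon$, which reaches the ellipsoid of the Gramian $\varepsilon W_I$. One tested lane therefore serves all maneuvers in a translate of $K_I$.

**Definition (Lane Complexity).** For $b\in\{\frac12,1\}$, let
$$\Lambda_b(\tau)=\sum_{I\subset[0,b],\ |I|=\tau}\ \int_Z\frac{dz}{\sqrt{\det M_I(z)}},$$
$$Q_b(\varepsilon)=\max_{\text{dyadic }\tau\le b}\ \Big(\frac\tau r+\frac{\sigma^2\tau^2}{\varepsilon^2}\log\frac1\delta\Big)\Lambda_b(\tau).$$

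The factor $\Lambda_b$ counts lanes, and the bracket is the cost of testing one lane.

### 3.3 Dataset Size Theory

**Theorem 2 (Sufficient Data).** Under Assumption 1, the algorithm of Section 4 is an $(\varepsilon,\delta)$-certifier with a fixed design of size
$$N\le C\log^{n+3}(1/\varepsilon)\,Q_1(\varepsilon).$$
It samples only safe states. It accepts with probability at least $1-\delta$ whenever $\sup|\Delta|\le c\varepsilon/\log(1/\varepsilon)$ on the chart.

**Theorem 3 (Necessary Data).** Under Assumptions 1 and 2, every $(\varepsilon,\delta)$-certifier with a fixed design has
$$N\ge c\,Q_{1/2}(\varepsilon).$$
If $\sigma^2\ge\varepsilon$, the same bound holds for every adaptive randomized certifier.

Theorem 3 holds for each individual model. Its proof constructs dynamics under which an entry state has no safe control at all, so learning during the recovery cannot help.

To evaluate the bounds, let $d_i$ be the rank of $[B,\partial_pB,\dots,\partial_p^{i-1}B]$ for $1\le i\le n-1$. We say that the patch has *constant ranks* if each $d_i$ is constant on $[0,1]\times Z$. In that case put $d_0=0$, $k_i=d_i-d_{i-1}$ and $k_\infty=q-d_{n-1}$, and define
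$$\Psi(\alpha)=k_\infty\frac{1-\alpha}s+\sum_i k_i\min\Big\{\frac{1-\alpha}s,\ \frac{1+(2i-1)\alpha}2\Big\},$$
$$\gamma_0=\max_{0\le\alpha\le1}\Big\{\frac{1-\alpha}s+\Psi(\alpha)\Big\},\qquad \gamma_1=\max_{0\le\alpha\le1}\big\{2-\alpha+\Psi(\alpha)\big\}.$$

**Theorem 4 (Optimal Exponents).** Under Assumptions 1 and 2 and constant ranks, the least cost of a fixed-design certifier is
$$\varepsilon^{-\gamma_0}+\sigma^2\log(1/\delta)\,\varepsilon^{-\gamma_1},$$
up to constants and a factor $\log^{n+3}(1/\varepsilon)$. If $\sigma^2\ge\varepsilon$, this is also the least cost among all certifiers. Furthermore:

1. $\gamma_0$ equals the grid exponent $(n-1)/s$ if $s\ge2$ or $B\equiv0$, and is strictly smaller otherwise.
2. For $s\le2$, every such system has $\gamma_0\ge2(n-1)/(2+s)$.

The first item decides when a dataset of grid size is necessary. The second shows that steering weakens the curse of dimensionality but never removes it.

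## 4. Lane-Based Safe Set Algorithm

The construction uses constants $C_1,\dots,C_4$, fixed in that order in Appendix C.

**Scales.** Put $\eta=\varepsilon/(C_4\log(1/\varepsilon))$ and $\rho=\eta^{1/(s+1)}$. Choose $J$ with $\rho/2<2^{-J}\le\rho$. For $0\le j\le J$, let $\tau_j=2^{j-J}$ and $r_j=(\eta/\tau_j)^{1/s}$. Then
$$\eta\le r_j\le2\rho\le4\tau_j. \tag{2}$$
In the algorithm, $M_I$ and $K_I$ are formed with $\eta$ in place of $\varepsilon$. Let $Z^+=(1+C_3\rho)Z$ and $\Omega=[\varepsilon/2,3\varepsilon/2]\times[0,1]\times Z^+$.

**Hubs.** For each dyadic $I$ of length at least $\tau_0$, Lemma 6 gives a finite set $Y_I$ such that every $z\in Z^+$ has a *hub* $y\in Y_I$ with $y-z\in CK_I(z)$.

**Lanes.** A level $j$ lane solves $\dot a=G(a,\theta)$ from a start $(h_0,p_0,z_0)\in\Omega$. Suppose that $j<J$ and that $[p_0,1]$ contains a dyadic interval of length $\tau_j$. Let $I$ be the first such interval, and let $y$ be a hub for $z_0$. The lane uses $\theta=0$ until it reaches $I$. It then uses
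$$\theta=B(p,z_0)^\top\lambda,\qquad\lambda=\eta\,M_I(z_0)^{-1}(y-z_0), \tag{3}$$
and ends at $p=\sup I$. In all other cases the lane is *final*: it uses $\theta=0$ until $p=1+3\rho$. Each lane is stored as a function of time, $(a(t),\theta(t))$ for $0\le t\le T$.

**Starts.** Let $\Omega_0=\mathcal X_\varepsilon$. Let $\Omega_{j+1}$ consist of the points of $\Omega$ with $|(p,z)-(\sup I,y)|\le C_2r_j$ for some $I$ of length $\tau_j$ and some $y\in Y_I$. The level $j$ lanes start from a maximal $r_j$-separated set $\Sigma_j\subset\Omega_j$.

**Samples.** In the chart, the model error is $D(a,\theta)=D\Phi(x)\Delta(x,\kappa(a,\theta))$. Split each level $j$ lane into at most $C\tau_j/r_j$ time cells of length at most $r_j$, with any jump of $\theta$ at a cell boundary. If a cell begins at $(a_*,\theta_*)$, sample at the states and controls given by
$$(a_*,\theta_*)+r_j\mathbf i,\qquad \mathbf i\in\mathbb N_0^{n+m},\quad|\mathbf i|_1<s.$$
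Repeat each sample $\nu_j=1+\lfloor\sigma^2\tau_jr_j\eta^{-2}\log\frac1{\eta\delta}\rfloor$ times. Subtract $\hat f$, multiply by $D\Phi$, and average the repeats. Let $P_t$ be the polynomial of degree less than $s$ that interpolates these averages for the cell containing $t$.

**Test.** For $|e|\le r_j$ and $t\le T$, define
$$\mathcal I(t,e)=\int_0^tD(a(t')+e,\theta(t'))\,dt'.$$
Define $\hat{\mathcal I}$ in the same way, with $P_{t'}$ in place of $D$. Accept if $|\hat{\mathcal I}|\le(C_1+1)\eta$ throughout every lane.

**Recovery.** For $j=0,1,\dots$, select the lane whose start in $\Sigma_j$ is nearest to the current state. Apply $u=\kappa(\Phi(x),\theta(t))$ for the duration of that lane. Stop as soon as $p=1$.

The design does not depend on the observations, so all samples can be taken in parallel. A recovery changes lanes $O(\log(1/\varepsilon))$ times.

## 5. Degree Two Systems

### 5.1 Point Mass

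Let $\ddot d=u_1$ and $\ddot\xi=u_\perp\in\mathbb R^{n/2-1}$, with $\phi_0=-d$ and errors of size $L<1$ in the accelerations. Write $v=\dot d$ and $w=\dot\xi$, and take $\mathcal X_T=\{d\ge0,v\ge0\}$.

**Ball Limits.** For $|u|\le1$, use
$$h=d-v^2/2,\qquad p=1+v,\qquad z=(\xi-vw,\ w),\qquad\kappa=\big(\sqrt{1-|\theta|^2},\ \theta\big).$$
Assumption 1 follows by differentiation. For $v<0$ we have $\ell=|v|(1-u_1)$, and Assumption 2 follows from (6) in Appendix C.9. Since $B\theta=((1-p)\theta,\theta)$, we get $k_1=k_2=n/2-1$. For $s=1$, both maxima in Theorem 4 occur at $\alpha=1/5$, and
$$\gamma_0=(7n-6)/10,\qquad\gamma_1=(7n+4)/10.$$

**Polytopic Limits.** Suppose that $\mathcal U$ is a polytope on which $u_1$ has the unique maximizer $u^*=(1,u^*_\perp)$. Keep $h$ and $p$, and take $\kappa=u^*$, $m=0$ and $z=(\xi-vw+v^2u_\perp^*/2,\ w-vu^*_\perp)$. Assumption 2 holds because $|u-u^*|\le C(1-u_1)$. Here $\gamma_0=(n-1)/s$. Thus for $s<2$, the shape of the control limits decides whether the grid can be beaten.

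### 5.2 Fully Actuated Robots

**Proposition 5 (Existence of Regular Patches).** Let the model be $\ddot\xi=F(\xi,\dot\xi)+\Gamma(\xi)u$, with $\xi\in\mathbb R^{n/2}$, $|u|\le1$, $F,\Gamma\in C^\infty$ and $\Gamma$ invertible. Let $\phi_0=-\xi_1$, and let $\mathcal V$ be the accelerations. Suppose that $F_1+|\Gamma^\top e_1|>L$ whenever $\dot\xi_1=0$.

Then every rest state with $\xi_1=0$ lies at the end of a patch that, after a change of time unit, satisfies Assumptions 1 and 2 with $\mathcal X_T=\{\xi_1\ge0,\dot\xi_1\ge0\}$ and $k_1=k_2=n/2-1$.

The exponents of the point mass therefore hold for all these nonlinear robots, on low-speed patches whose size does not depend on $\varepsilon$.

## 6. Conclusion

On regular, strictly optimal patches with constant ranks, the exponent of the certification cost is determined by the controllability ranks along braking trajectories and the smoothness of the model error. For rough errors and nonzero steering, lanes beat the grid by a power of $1/\varepsilon$.

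The theory does not cover switching points of the braking control, caustics, or a fixed discrete time step. Its lower bounds concern Hölder balls and not averages over a GP prior. The optimal cost of randomized designs with $\sigma^2<\varepsilon$ is not determined here.

## Appendix A. Related Work

Earlier work falls into three groups.

1. **Certificates from dense data.** Berkenkamp et al. (2017), Robey et al. (2020) and Zhao, He and Liu (2023) verify a decrease condition on a net and extend it by continuity. Proposition 1 formalizes this approach near the maximal safe set. Choi et al. (2025) compute safe sets directly from Lipschitz data and prune unused samples. They leave the balance between data and conservatism open.

2. **Sample complexity.** Dietrich et al. (2025) and Liu et al. (2026) prove exponential worst-case lower bounds for reachability. The latter bound is minimax for autonomous systems with independent samples. Huang et al. (2026) study the certification of a fixed control sequence under model mismatch. Koochakzadeh and Makin (2026) obtain sharp rates for the risk over random initial states under a coverage assumption. Our bounds concern all entry states of a given system and optimize over the controller. The accept-or-reject formulation is in the spirit of model validation (Smith and Doyle, 1992).

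3. **Trajectory libraries.** Chaining locally verified maneuvers goes back to Burridge et al. (1999) and Tedrake et al. (2010). Liu and Mallada (2025) verify safety through finite trajectories instead of invariance. Gramian determinants govern sampling-based planning for known linear systems (Schmerling et al., 2015), and their small-time scaling is classical (Seidman, 1988). The merging of lanes resembles branched transport (Xia, 2003). What we add is the multiscale balance between steering cost and model uncertainty, together with the matching lower bound.

## Appendix B. Algorithm

**Offline Stage**

1. Compute the hubs $Y_I$, the starts $\Sigma_j$ and the lanes from $\hat f$.
2. Take the samples of Section 4.
3. Reject if $|\hat{\mathcal I}|>(C_1+1)\eta$ somewhere on some lane.

**Online Stage**

4. Apply the agent's control while $H>\varepsilon$.
5. On reaching $\mathcal X_\varepsilon$, follow lanes of levels $0,1,\dots$ until $p=1$.
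6. Apply the fallback, and return to step 4 if $H\ge2\varepsilon$.

## Appendix C. Theoretical Details

In C.1–C.4, $M_I$, $K_I$ and $\Lambda_1$ are formed with $\eta$. Once $\varepsilon$ is small, the constants in distance and error estimates do not depend on $C_2,C_3,C_4$. The constants in cardinality estimates may.

### C.1 Ellipsoids and Hubs

**Lemma 6.** Let $|I|=\tau\ge\rho/2$, and let $z,z'$ lie in a small fixed neighborhood of $Z$.

(a) $r\mathbb B\subset K_I(z)\subset C\rho\mathbb B$.

(b) If $|z-z'|\le A\rho$, then $K_I(z')\subset C(1+A)K_I(z)$.

(c) There is a set $Y_I\subset Z^+$ with $|Y_I|\le C\int_Z(\det M_I)^{-1/2}dz$ such that every $z\in Z^+$ has a $y\in Y_I$ with $y-z\in CK_I(z)$.

*Proof.* Part (a) follows from $r\le2\rho$ and $\eta\le\rho^2$. For (b), since $B$ is Lipschitz,
$$W_I(z')\preceq2W_I(z)+CA^2\rho^2\,\mathrm{Id}.$$
Moreover $\eta\rho^2\le\eta^{2/s}\le r^2$, because $s\ge1$. Hence $M_I(z')\preceq C(1+A^2)M_I(z)$.

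For (c), tile $Z^+$ by equal cubes with side between $\rho/2$ and $\rho$. In a cube with center $z_c$, choose a maximal set whose pairwise differences lie outside $K_I(z_c)$. Maximality and (b) give the covering property. The translates of $K_I(z_c)/2$ by these points are disjoint and, by (a), lie in a cube of side $C\rho$. So the cube contributes at most $C\rho^q(\det M_I(z_c))^{-1/2}$ points. The dilation from $Z^+$ onto $Z$ moves points by $O(\rho)$. By (b), the sum over cubes is therefore bounded by the stated integral. ∎

### C.2 Nominal Lanes

**Lemma 7.** Every level $j$ lane is well defined and lasts $T\le7\tau_j$. Along it:

- $|\theta|\le C\eta/r_j$, and $\sup|\theta|\to0$ as $\varepsilon\to0$, uniformly over lanes;
- $\theta(t)$ is $C$-Lipschitz apart from at most one jump;
- $h$ varies by at most $C\eta$, and $z$ by at most $C\sqrt{\eta\tau_j}$.

A nonfinal lane ends with $|z-y|\le Cr_j$.

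*Proof.* A final lane has $1-p_0\le\tau_j$, so $T\le\tau_j+3\rho\le7\tau_j$. Its other properties are immediate.

For a nonfinal lane, write $M=M_I(z_0)$, $W=W_I(z_0)$ and $\bar y=y-z_0$. We have $\bar y^\top M^{-1}\bar y\le C$ and $M\succeq r_j^2\mathrm{Id}$, so $|M^{-1}\bar y|\le C/r_j$. Thus (3) gives
$$|\lambda|\le C\eta/r_j\le C,\qquad\int_I|\theta|^2dp=\lambda^\top W\lambda\le C\eta,\qquad W\lambda=\bar y-r_j^2M^{-1}\bar y=\bar y+O(r_j).$$

In particular, $\theta$ is bounded and $C$-Lipschitz in $p\in I$. If $\sup|\theta|=A$, then $|\theta|\ge A/2$ on an interval of length $cA\tau_j$. Hence $A^3\le C\eta/\tau_j\to0$. So $\theta$ is admissible, $\dot p\ge1/2$, and $T\le3\tau_j$.

By (1), on $I$,
$$\frac{dh}{dp}=O(|\theta|^2),\qquad\frac{dz}{dp}=B(p,z_0)\theta+O\big(|\theta|^2+|\theta|(|h|+|z-z_0|)\big).$$
Since $\int_I|\theta|\le C\sqrt{\eta\tau_j}$, the bounds on the variation of $h$ and $z$ follow, and the lane stays in the chart. As $\varepsilon\le\sqrt\eta$, the remainder in $dz/dp$ integrates to $O(\eta)$. The lane therefore ends at $z_0+W\lambda+O(\eta)=y+O(r_j)$. ∎

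### C.3 Accuracy of the Test

**Lemma 8.** There is a constant $C_1$ such that, for each $f\in\mathcal F$, with probability at least $1-\delta$ we have $|\hat{\mathcal I}-\mathcal I|\le C_1\eta$ for all lanes, $t$ and $e$.

*Proof.* The function $D$ has $C^s$ norm at most $C$. During a cell, $(a(t)+e,\theta(t))$ stays within $Cr_j$ of $(a_*,\theta_*)$. The sample points form a principal lattice, which is unisolvent for polynomials of degree less than $s$. By scaling, its Lagrange basis is bounded by $C$ on that ball. Interpolation reproduces the Taylor polynomial of $D$, so $|\mathbb EP_t-D|\le Cr_j^s$ there. Therefore
$$|\mathbb E\hat{\mathcal I}-\mathcal I|\le C\tau_jr_j^s=C\eta.$$

The fluctuation $\hat{\mathcal I}-\mathbb E\hat{\mathcal I}$ is a polynomial of degree less than $s$ in $e/r_j$. At a cell endpoint, each coefficient is a sum of at most $C\tau_j/r_j$ independent averaged noises with weights $O(r_j)$. It is thus a centered Gaussian with variance at most
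$$C\tau_jr_j\sigma^2/\nu_j\le C\eta^2\big/\log\tfrac1{\eta\delta}.$$
Inside a cell, the further increment is at most $Cr_j$ times the largest averaged noise in that cell. By (2), $r_j$ times an averaged noise obeys the same variance bound.

The starts are $\eta$-separated in a bounded set, so these Gaussian variables number at most $\eta^{-C}$ in total. The Gaussian tail bound and a union bound finish the proof. ∎

### C.4 Proof of Theorem 2

Work on the event of Lemma 8.

**Completeness.** If $|\Delta|\le c\eta$, then $|\mathcal I|\le\eta$ and the test accepts.

**Tracking one lane.** Suppose that the test accepts, so that $|\mathcal I|\le(2C_1+1)\eta$. Let the true state $a'(t)$ begin a level $j$ lane at $a(0)+e$, with $|e|\le r_j$. Put $w=a'-a-e$. Then
$$\dot w=[G(a',\theta)-G(a,\theta)]+[D(a',\theta)-D(a+e,\theta)]+D(a+e,\theta).$$
Since $G(\cdot,0)$ is constant, the first bracket is at most $C|\theta|(r_j+|w|)$. By Lemma 7, this is at most $C\eta+C|w|$. The second bracket is at most $C|w|$, and the last term integrates to $\mathcal I(t,e)$. Grönwall's inequality gives
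$$|a'(t)-a(t)-e|\le C\eta\qquad(0\le t\le T). \tag{4}$$

**Chaining lanes.** We show by induction that, unless recovery has stopped, level $j$ begins in $\Omega_j$. The state is then within $r_j$ of $\Sigma_j$, so (4) applies. The claim holds for $j=0$.

By (4) and Lemma 7, level $j$ changes the true $h$ by at most $C\eta$ and the true $z$ by at most $C\sqrt{\eta\tau_j}$. Summing over the levels used so far, we have at all times
$$|h-\varepsilon|\le C(J+1)\eta\le\varepsilon/2,\qquad\operatorname{dist}(z,Z)\le C\sqrt\eta\le C_3\rho,$$
for suitable $C_3$ and $C_4$. A nonfinal lane raises the true $p$ by at least $\tau_j-C\eta>0$. It ends with
$$|(p,z)-(\sup I,y)|\le r_j+C\eta+Cr_j\le C_2r_j$$
for suitable $C_2$. So if $p$ has not reached $1$, the state lies in $\Omega_{j+1}$.

A final lane is selected by level $J$ at the latest. At its end we would have $p\ge1+3\rho-r_j-C\eta>1$, so recovery stops. Until then $H=h\ge\varepsilon/2$, and at the stopping time the state lies in $\mathcal X_T$. The policy is valid.

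**Sampled states.** Every lane has $h\ge\varepsilon/2-C\eta>0$, and the lattice only increases $h$. By Assumption 1, all sampled states are safe.

**Counting.** A level $j$ lane uses at most
$$C\Big(\frac{\tau_j}{r_j}+\frac{\sigma^2\tau_j^2}{\eta^2}\log\frac1{\eta\delta}\Big)$$
samples. Since $r_0\ge\rho$, Lemma 6(a) gives $|\Sigma_0|\le C\rho^{-q-1}\le C\Lambda_1(\tau_0)$. Since $r_j\le2r_{j+1}$, Lemma 6(c) gives $|\Sigma_{j+1}|\le C(\varepsilon/\eta)\Lambda_1(\tau_j)$. Summing over levels yields $N\le C\log^3(1/\varepsilon)\,Q_1(\eta)$.

Finally, replacing $\varepsilon$ by $\eta$ shrinks $M_I$ by a factor of at most $(\varepsilon/\eta)^2$ and enlarges the cost of a lane by at most the same factor. Hence $Q_1(\eta)\le(\varepsilon/\eta)^{n}Q_1(\varepsilon)$. ∎

### C.5 Confinement of Safe Trajectories

From now on, $M_I$ and $K_I$ are formed with $\varepsilon$. Lemma 6(a,b) applies with $\eta=\varepsilon$. Shrink $O$ so that its closure is a compact subset of the original neighborhood and lies in $\{p<1\}$. By Assumption 2, there is a smooth field $g(x)\in\mathcal V$ with $\nabla h\cdot g=-1$ on $O$. We use dynamics $f=\hat f+\psi g\in\mathcal F$, where $\psi(x)\ge0$ has compact support in $O$.

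For $I\subset[0,\frac12]$ of length $\tau\ge\varepsilon^{1/(s+2)}$ and for $z\in Z$, define
$$R_{I,z}=\big\{(h,p,z'):\ 0\le h\le\varepsilon,\ \operatorname{dist}(p,I)\le C_5\sqrt{\varepsilon\tau},\ z'\in z+C_5K_I(z)\big\}.$$

**Lemma 9.** There is a constant $C_5$, independent of $\psi$, with the following property. Every trajectory of $f$ from $(\varepsilon,\inf I,z)$ that never leaves $\mathcal X_S$ stays in $R_{I,z}$ during $[0,\tau]$, and satisfies
$$p(\tau)\ge\sup I-C_5\sqrt{\varepsilon\tau},\qquad\int_0^\tau\psi\,dt\le\varepsilon.$$

*Proof.* **Step 1: $H\ge0$ along the trajectory.** In $O$, we have $\dot H=-\ell-\psi\le-\psi$. On a time interval $[t',t'']$ that avoids $\operatorname{supp}\psi$, the trajectory is a safe trajectory of $\hat f$. The definition of $H$ then gives $H(x(t'))\ge\min\{0,H(x(t''))\}$. Every compact time interval is a finite union of intervals of these two kinds. So if $H$ ever becomes negative, then $H(x(t))+\int_0^t\psi$ is nonincreasing from that time on.

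Suppose this happens. If the trajectory eventually avoids $\operatorname{supp}\psi$, it follows $\hat f$ from a state with $H<0$ and must leave $\mathcal X_S$. Otherwise there are times $t_k\to\infty$ with $x(t_k)\in\operatorname{supp}\psi$ converging to some $x^*$. Since $H=h$ is continuous there, $H(x^*)<0$ and $\int_0^\infty\psi<\infty$. By Grönwall's inequality, the trajectories of $\hat f$ from $x^*$ under the controls $u(t_k+\cdot)$ approach the safe paths $x(t_k+\cdot)$, uniformly on every $[0,T]$. This gives $H(x^*)\ge0$, a contradiction.

**Step 2: confinement.** While the trajectory is in $O$, Step 1 gives $\int(\ell+\psi)\le\varepsilon$. Select $\theta(t)$ measurably as in Assumption 2. Then
$$\int|\theta|^2\le C\varepsilon,\qquad\dot a=G(a,\theta)+O(\ell+\psi).$$
By (1) and Cauchy–Schwarz, $|a(t)-a(0)-(0,t,0)|\le C\sqrt{\varepsilon\tau}$ for $t\le\tau$. So the trajectory stays in $O$, and the claims about $h$ and $p$ hold. Expanding $G^z$ gives
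$$z(t)-z=\int_0^tB(\inf I+t',z)\,\theta(t')\,dt'+O(\varepsilon).$$
The inner product of this integral with any $\lambda$ is at most $(C\varepsilon\,\lambda^\top W_I(z)\lambda)^{1/2}$, so the integral lies in $CK_I(z)$. The remainder does too, because $\varepsilon\le r$. ∎

**Bumps.** Let $E$ be a closed set and $\varrho$ a small radius. Mollifying the indicator of the $\varrho/2$-neighborhood of $E$ gives a function $\zeta\ge0$ with $\|\zeta\|_{C^s}\le C\varrho^{-s}$ that equals $1$ on $E$ and vanishes at distance at least $\varrho$ from $E$. All sets used below lie within $o(1)$ of $\{0\}\times[0,\frac12]\times Z$. So there is a fixed $c_1>0$ such that
$$\psi_{E,\varrho}=c_1\varrho^s\zeta\quad\text{satisfies}\quad\hat f+\psi_{E,\varrho}\,g\in\mathcal F.$$

Suppose that a certifier takes $N'$ samples in the support of this bump, in expectation under $\hat f$. For $\sigma>0$, the chain rule for relative entropy, used as in Kaufmann et al. (2016), gives
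$$\mathrm{KL}(\mathbb P_{\hat f}\,\|\,\mathbb P_f)\le CN'\varrho^{2s}/\sigma^2. \tag{5}$$

### C.6 Proof of Theorem 3

First let $\tau\ge\varepsilon^{1/(s+2)}$. In this range $r\le1$, and both $r/\tau$ and $\sqrt{\varepsilon\tau}/\tau$ tend to zero uniformly. Let $V\ge1$ bound $|\dot p|$ on $O$ for all $f\in\mathcal F$, and fix $A$ with $c_1A^s=4V$. By Lemma 9, under the bump $\psi_{E,Ar}$, a safe trajectory from $(\varepsilon,\inf I,z)$ spends time at most
$$\varepsilon/(4Vr^s)=\tau/(4V)$$
in $E$ during $[0,\tau]$. Let $N_{I,z}$ be the expected number of samples, under $\hat f$, whose states lie within $Ar$ of $R_{I,z}$.

**The noise term.** Take $E=R_{I,z}$. A safe trajectory would spend all of $[0,\tau]$ in $E$, so none exists. Hence no policy is valid, because a valid policy followed by the fallback would give a safe trajectory.

The certifier therefore accepts with probability at most $\delta$ under $f$, and with probability at least $1-\delta$ under $\hat f$. By data processing, the relative entropy is at least $(1-2\delta)\log\frac{1-\delta}\delta\ge c\log\frac1\delta$. Then (5) gives, for every certifier,
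$$N_{I,z}\ge c\,\frac{\sigma^2\tau^2}{\varepsilon^2}\log\frac1\delta.$$

**The resolution term.** For a fixed design, let $E$ be the set of points of $R_{I,z}$ at distance at least $Ar$ from all sampled states. The bump vanishes at every sample, so the data have the same law as under $\hat f$. The certifier accepts with probability greater than $\delta$, and so a safe trajectory exists.

During $[0,\tau]$, its coordinate $p$ sweeps an interval of length at least $3\tau/4$. The values taken while the state is in $E$ have measure at most $\tau/4$. Every other value is within $Ar$ of the $p$-coordinate of a sample counted by $N_{I,z}$. Hence
$$N_{I,z}\ge\tau/(4Ar).$$
If $\sigma^2\ge\varepsilon$, a bound of this order follows from the noise term for every certifier, because $\tau^2/\varepsilon=\tau/r^s\ge\tau/r$.

**Summation.** A sample at $(h',p',z')$ is counted in $N_{I,z}$ only if $\operatorname{dist}(p',I)\le\tau$ and $z'\in z+(C_5+A)K_I(z)$. At most four intervals $I$ qualify. For each of them, Lemma 6(a,b) shows that every qualifying $z$ lies in $z'+CK_I(z')$ and has $\det M_I(z)\asymp\det M_I(z')$. Therefore
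$$\sum_I\int_Z\frac{N_{I,z}\,dz}{\sqrt{\det M_I(z)}}\le CN.$$
This bounds $N$ below by a constant times the term of $Q_{1/2}$ at scale $\tau$.

**Small scales.** Let $\tau'$ be the smallest dyadic number that is at least $\varepsilon^{1/(s+2)}$. For $\tau\le\tau'$ we have $\varepsilon\tau\le Cr^2$, so $\Lambda_b(\tau)\asymp\tau^{-1}r^{-q}$. The term of $Q_b$ at scale $\tau$ then has order
$$r^{-q-1}+\sigma^2\log(1/\delta)\,\varepsilon^{-2}\,\tau\,r^{-q},$$
which increases with $\tau$. These scales are thus dominated by $\tau'$. ∎

### C.7 Proof of Proposition 1

Let $\Pi=[\frac18,\frac38]\times\frac12Z$. Since $0\le\chi\le\varepsilon$ and the second derivatives of $\chi$ are bounded, Taylor's formula gives $|\nabla\chi|\le C\sqrt\varepsilon$ on $\Pi$.

For $f=\hat f+\psi g$, Assumption 2 gives $(\dot p,\dot z)=(1,0)+O(\sqrt\ell+\psi)$. Hence at the point of $\{\phi=0\}$ over $\omega\in\Pi$, every control satisfies
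$$\nabla\phi\cdot f\ \ge\ \partial_p\chi+\ell-C\sqrt{\varepsilon\ell}+\psi/2\ \ge\ \psi/2-\beta(\omega),\qquad\beta:=C\varepsilon-\partial_p\chi.$$

Under $\hat f$, the certifier accepts with a true assertion with probability at least $1/2$. In that case $\beta\ge0$ on $\Pi$. Integrating in $p$ shows that the mean of $\beta$ is $O(\varepsilon)$. By Markov's inequality, $\beta\le C'\varepsilon$ on three quarters of $\Pi$. So the event
$$\mathcal E_\omega=\{\text{accept, and }\beta(\omega)\le C'\varepsilon\}$$
has probability at least $3/8$ under $\hat f$, on average over $\omega\in\Pi$.

Let $f_\omega$ use the bump with $E=[0,\varepsilon]\times\{\omega\}$ and $\varrho=A\varepsilon^{1/s}$, where $c_1A^s>2C'$. Under $f_\omega$, the event $\mathcal E_\omega$ makes the assertion false, so its probability is at most $1/4$. The total variation distance between the two laws is thus at least $1/8$ on average.

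Let $N_\omega$ be the expected number of samples in the support of this bump under $\hat f$. The total variation distance is at most $N_\omega$, by coupling the two runs until the first such sample. For $\sigma>0$, it is also at most $C\varepsilon\sqrt{N_\omega}/\sigma$, by (5) and Pinsker's inequality. The average of $N_\omega$ is at most $CN\varepsilon^{(n-1)/s}$. Jensen's inequality completes the proof. ∎

### C.8 Proof of Theorem 4

Let $\mathcal S_i(p,z)$ be the column span of $[B,\dots,\partial_p^{i-1}B]$, with $\mathcal S_0=\{0\}$. Let $p_0=\inf I$.

If a unit vector $\lambda$ is orthogonal to $\mathcal S_{i-1}(p_0,z)$, Taylor's formula gives $|B^\top\lambda|\le C\tau^{i-1}$ on $I$. Hence $\lambda^\top W_I\lambda\le C\tau^{2i-1}$.

If a unit vector $\lambda$ lies in $\mathcal S_i(p_0,z)$, the Taylor polynomial of $B^\top\lambda$ of degree $i-1$ has a coefficient of size at least $c$, by constant rank and compactness. Its $L^2(I)$ norm is at least $c\tau^{i-1/2}$, while the remainder has norm at most $C\tau^{i+1/2}$. Hence $\lambda^\top W_I\lambda\ge c\tau^{2i-1}$ for small $\tau$. The same bound follows for larger $\tau$ by restricting to an initial subinterval.

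Once $d_{i+1}=d_i$, the family $\mathcal S_i$ is closed under $\partial_p$. It is then independent of $p$ and contains the range of $W_I$. By the Courant–Fischer theorem, $W_I$ has $k_i$ eigenvalues of order $\tau^{2i-1}$ for each $i$, and $k_\infty$ zero eigenvalues.

For $\tau=\varepsilon^\alpha$, this gives $\Lambda_b(\tau)\asymp\varepsilon^{-\alpha-\Psi(\alpha)}$. Scales with $\alpha>1$ are dominated, as shown in C.6. Therefore
$$Q_{1/2}\asymp Q_1\asymp\varepsilon^{-\gamma_0}+\sigma^2\log(1/\delta)\,\varepsilon^{-\gamma_1},$$
and Theorems 2 and 3 give the main claim.

The function maximized in $\gamma_0$ is at most $(n-1)(1-\alpha)/s$, so it can equal $(n-1)/s$ only at $\alpha=0$. It does so exactly when $1/s\le1/2$ or $k_\infty=q$. This proves item 1. For item 2, take $\alpha=(2-s)/(2+s)$. Then $(1-\alpha)/s$ and every minimum in $\Psi$ equal $2/(2+s)$. ∎

### C.9 Proof of Proposition 5

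Write $v=\dot\xi$. The feedback $u=\Gamma^\top e_1/|\Gamma^\top e_1|$ gives $\dot v_1>0$ on $\{v_1=0\}$ for every $f\in\mathcal F$, so it is a fallback on $\mathcal X_T$.

**The chart.** Let $(\xi_*,0)$ be the rest state. Measure time, velocity and displacement from $\xi_*$ in units $\mu$, $\mu$ and $\mu^2$. The coefficients become $F(\xi_*+\mu^2\xi,\mu v)$ and $\Gamma(\xi_*+\mu^2\xi)$, which converge smoothly to constants as $\mu\to0$. We work in these units.

Let $t$ denote the time to go. From each terminal state $x_0$ with $v_1=0$, solve
$$\frac{dx}{dt}=-\hat f(x,\kappa_0),\qquad\kappa_0=\frac{\Gamma^\top\pi_2}{|\Gamma^\top\pi_2|},\qquad\frac{d\pi_1}{dt}=t\,\big[\partial_\xi(F+\Gamma u)\big]_{u=\kappa_0}^\top\pi_2,\qquad\pi_1(0)=e_1,$$
$$\pi_2(t)=\int_0^1\big[\pi_1+t'(\partial_vF)^\top\pi_2\big]_{t'=\vartheta t}\,d\vartheta.$$
These are the extremal equations with costate $(\pi_1,t\pi_2)$.

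At $\mu=0$ the equations are triangular, $\pi_1=\pi_2=e_1$, and the acceleration is constant with positive first component. So $(t,x_0)\mapsto x$ is a diffeomorphism. Apply the implicit function theorem to the integral form of the equations, in the space of $C^{l+1}$ functions on any fixed compact box of $(t,x_0)$. For small $\mu$, it gives a solution on that box that converges to the solution at $\mu=0$. Let $h$ be the terminal value of $\xi_1$, let $p=1-t$, and let $z$ be the remaining terminal coordinates.

**Optimality conditions.** Since $|\kappa_0|=1$ and $\Gamma^\top\pi_2$ is parallel to $\kappa_0$, the derivative of the feedback contributes nothing to the adjoint equation for $(\pi_1,t\pi_2)$. So this costate and $\nabla h$ solve the same linear equation along each extremal. Both equal $(e_1,0)$ at $t=0$, so they coincide. Therefore
$$\ell(a,u)=t\,|\Gamma^\top\pi_2|\,(1-\kappa_0\cdot u).$$

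Let $\mathsf N(a)$ be a smooth orthonormal frame of $\kappa_0^\perp$. For $|\theta|\le\frac12$, put $\kappa=\sqrt{1-|\theta|^2}\,\kappa_0+\mathsf N\theta$. Then (1) holds. For $|u|\le1$ and $\theta=\mathsf N^\top u$,
$$|\theta|^2\le2(1-\kappa_0\cdot u),\qquad\big|u-\sqrt{1-|\theta|^2}\,\kappa_0-\mathsf N\theta\big|\le1-\kappa_0\cdot u. \tag{6}$$
If $|\theta|\le\frac12$, this is the inequality required in Assumption 2, for $t$ bounded away from zero. Otherwise $1-\kappa_0\cdot u\ge1/8$, and the choice $\theta=0$ suffices. Also $\partial_vh=t\pi_2\ne0$ for $t>0$.

**The identity $h=H$.** Following the extremal and then the fallback gives $H\ge h$. Conversely, start near the patch with $v_1<0$ and $h=h_0$. Under any control, $h$ is nonincreasing while $v_1\le0$, and $\xi_1-h\le Cv_1^2$ there. So $v_1\le-c\sqrt{\xi_1-h_0}$ as long as $\xi_1>h_0$, and $\xi_1$ reaches $h_0$ within a bounded time. The constants are uniform for small $\mu$, so the box can be chosen to contain all these trajectories. Hence $H\le h$.

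If $v_1=0$, then $H\le\xi_1=h$ directly. For $p\ge1$ we have $v_1\ge0$ and $\xi_1\ge h$, which gives the terminal condition in Assumption 1.

**Ranks.** At $\mu=0$, the matrix $\Gamma\mathsf N$ has zero first row, and its other rows form an invertible matrix $\Gamma'$. Then $B\theta=(t\,\Gamma'\theta,\ \Gamma'\theta)$, so $[B,\partial_pB]$ is invertible. Invertibility persists for small $\mu$, which gives $k_1=k_2=n/2-1$. ∎
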